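\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\sech}{\operatorname{sech}}

\title{\bf Locating the Stopping Boundaries of the Truncated Adaptive Sequential Probability Ratio Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Bayes test of two simple hypotheses when each response costs $c$, at most $T$ responses may be collected, and the worker who supplies each response is chosen adaptively. Li, Chen, Chen, Liu and Ying (2017) showed that the optimal test stops at two monotone boundaries, and confined each to an interval of length about $\log(1/c)$. We determine where the boundaries lie. For every pool of noisy two-coin workers, a formula in R\'enyi divergences gives them with an error that is bounded uniformly in the cost, the truncation length, the sample size and the prior. The formula has a logarithmic correction, which adaptive selection removes on the stretches where two workers tie. For continuous responses satisfying a regularity condition we also find the constant term, so that the error tends to zero, and we identify the optimal experiment near the deadline. The leading term needs no moment assumption.
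\end{abstract}

\section{Introduction}

A requestor who buys binary labels from a crowd pays for every label and can afford only a limited number per object. After each label, the requestor decides whether to buy another, and from whom. X.~Li et al.\ (2017) modeled this as a Bayes test of $H_0:\theta=0$ against $H_1:\theta=1$ with prior $(\pi_0,\pi_1)$, cost $c$ per response and truncation length $T$. They called the solution the adaptive sequential probability ratio test (Ada-SPRT).

Their Theorem~1 says that the optimal test stops when the log-likelihood ratio $l_n$ leaves an interval $(B^\dagger(n),A^\dagger(n))$, where
\begin{equation}\label{eq:old}
\log\frac{\pi_0}{\pi_1}=A^\dagger(T)\le\dots\le A^\dagger(1)\le\log\frac{\pi_0}{\pi_1}+\log\frac{1-c}{c},
\end{equation}
and symmetrically for $B^\dagger$. It also says that the next worker is some function of $l_n$ and $n$. Two questions remain.
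\begin{enumerate}
\item Where in the range \eqref{eq:old} does $A^\dagger(n)$ lie? The range grows without bound as $c\to0$.
\item Which worker does the optimal test select?
\end{enumerate}

Both answers depend on the function $\Lambda(s)$, defined as $s-1$ times the largest R\'enyi divergence of order $s$ in the pool. Write $m=T-n$. Our results are as follows.
\begin{enumerate}
\item In the two-coin model,
\[
A^\dagger(n)=\log\frac{\pi_0}{\pi_1}+\frac{\log(1/c)+m\Lambda(s)-\log\{1+d(s)\sqrt m\}}{s}+O(1),
\]
uniformly in $c$, $T$, $n$ and the prior. Here $s\ge1$ minimizes $\{\log(1/c)+m\Lambda(s)\}/s$, and $d(s)$ is the distance, capped at one, from $s$ to the nearest order at which the best workers tie or to the order $1$.
\item When the optimal test recovers from a position near the wrong boundary, it does so almost entirely with the workers that are best at order $s$. These need not be the workers with the largest Kullback--Leibler information.
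\item For continuous responses, we expand the boundary up to $o(1)$ and identify the optimal experiment state by state near the deadline.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} describes what remains open. The proofs are in the supplement.

\section{Related Works}\label{sec:related}

The closest results fall into three groups.

\begin{enumerate}
\item[1)] \emph{Structure and shape of Bayes tests.} Arrow et al.\ (1949) solved the truncated problem for one experiment by backward induction, and X.~Li et al.\ (2017) added experiment selection. Neither gives a formula for the boundaries. For non-truncated tests, Schwarz (1962) and Lorden (1967) located the Bayes region by comparing the posterior risk of stopping with the cost. Lorden (1977) obtained the thresholds for simple hypotheses up to $o(1)$ from a one-sided stopping problem. We borrow both ideas. Under a deadline, the quantity to compare with the cost is the part of the posterior risk that the remaining responses can still remove.

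\item[2)] \emph{Experiment selection without a deadline.} Chernoff (1959), Keener (1984) and Naghshvar and Javidi (2013) develop designs governed by Kullback--Leibler information. G.~Li et al.\ (2026) prove that two sources are asymptotically sufficient for binary classification, with a remainder of sharp order. Their stopping thresholds are prescribed and there is no truncation. Clerico et al.\ (2026) study deadlines in anytime-valid testing, which has a different objective.

\item[3)] \emph{Large deviations with adaptive inputs.} Hayashi (2009, Theorem~3) found the strong converse exponent for adaptive discrimination of two channels. It involves the same function $\Lambda$, and a non-adaptive mixture of two inputs attains it. Our leading term is an inversion of that exponent. The later terms require the factor in front of the exponential, which Bahadur and Ranga Rao (1960) found for a single experiment. Our main technical step is to determine this factor under optimal adaptive selection. Dong et al.\ (2020) study a recursion of the same kind in differential privacy. In channel coding, Wagner et al.\ (2020) showed that feedback can improve lower-order terms by switching between tied inputs.
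\end{enumerate}

We know of no earlier result that locates the boundaries of the truncated Ada-SPRT with bounded error.

\section{Model and Problem Setup}\label{sec:model}

Let $I=\{1,\dots,M\}$ be the experiment pool. Given $\theta$ and the past, a response from experiment $\delta$ has density $f_{\theta,\delta}$. We assume that $f_{0,\delta}$ and $f_{1,\delta}$ define distinct, mutually absolutely continuous laws. Experiments whose likelihood ratios have the same law are counted once. A design consists of a selection rule $J$, a stopping time $N\le T$ and a decision $D\in\{0,1\}$. For $c,\pi_1\in(0,1)$, its Bayes risk is
\[
\pi_0\P_0(D=1)+\pi_1\P_1(D=0)+c\,(\pi_0\E_0N+\pi_1\E_1N).
\]

After $n$ responses the state is $(x,m)$, where $x=l_n-\log(\pi_0/\pi_1)$ is the posterior log odds of $H_1$ and $m=T-n$. From a given state we number the future responses from $1$, let $N$ count them, and put
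\[
Y_i=\log\frac{f_{0,\delta_i}(X_i)}{f_{1,\delta_i}(X_i)},\qquad S_j=Y_1+\dots+Y_j .
\]
The log odds after $j$ further responses are $x-S_j$.

Let $a_m$ be the smallest $x\ge0$ at which stopping is optimal when $m\ge1$ responses remain. The upper endpoint of the continuation interval is
\[
A^\dagger(n)=\log(\pi_0/\pi_1)+a_{T-n}.
\]
The number $a_m$ does not depend on the prior. Interchanging the hypotheses gives $B^\dagger(n)$, so we discuss only $a_m$.

For $s\ge1$ define
\[
\Lambda_\delta(s)=\log\int f_{0,\delta}^{\,s}f_{1,\delta}^{\,1-s},\qquad
\Lambda=\max_{\delta}\Lambda_\delta,\qquad g_\delta=\Lambda-\Lambda_\delta,
\]
and let $s_\infty=\sup\{s:\Lambda(s)<\infty\}$. The R\'enyi divergence of order $s$ of experiment $\delta$ is $\Lambda_\delta(s)/(s-1)$. With $L=\log(1/c)$, set
\begin{equation}\label{eq:u}
u_m=\inf_{s\ge1}\frac{L+m\Lambda(s)}{s}.
\end{equation}
Where finite, the objective is strictly convex in $1/s$. It therefore has a unique minimizer $s_m\in[1,\infty]$, the value at $\infty$ being understood as a limit. Note that $s_m$ depends on $(c,m)$ only through $L/m$.

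Our two theorems use the following condition.

\medskip
\noindent\textbf{Condition C.} $s_\infty>1$. For $\delta\ne\delta'$, the zeros of $\Lambda_\delta-\Lambda_{\delta'}$ in $(1,s_\infty)$ are simple, and its zero at $1$ has order at most two.
\medskip

Under Condition C, an order in $(1,s_\infty)$ at which two experiments attain $\Lambda$ is a corner of $\Lambda$. Let $\K$ consist of these corners and the point $1$. Define
\[
d(s)=\min\{1,\operatorname{dist}(s,\K)\},\qquad \rho_m(s)=1+d(s)\sqrt m,\qquad
\alpha_m=u_m-\frac{\log\rho_m(s_m)}{s_m},
\]
with $\alpha_m=u_m$ if $s_m=\infty$. Let $\gamma=\Lambda'(1+)$ be the largest Kullback--Leibler information under $H_0$. We write $\partial\Lambda(s)=[\Lambda'(s-),\Lambda'(s+)]$ for $1<s<s_\infty$, and $\partial\Lambda(1)=[0,\gamma]$.

\subsection{Applications to crowdsourcing}\label{sec:crowd}

In the two-coin (Dawid--Skene) model, worker $\delta$ labels an object of class $\theta$ correctly with probability $\tau^\delta_{\theta\theta}\in(0,1)$, and $\tau^\delta_{00}+\tau^\delta_{11}\ne1$. \emph{Every such pool satisfies Condition C.}

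To see this, note that $e^{\Lambda_\delta(s)}-e^{\Lambda_{\delta'}(s)}$ is a nonzero linear combination of at most four exponentials in $s\in\mathbb R$. By repeated use of Rolle's theorem, it has at most three real zeros counted with multiplicity. Two of them are $0$ and $1$. So there is at most one more, which proves the claim. It also follows that each worker is best on an interval of orders, possibly empty, and that $\K$ has at most $M$ points.

\section{Boundaries and Selection Rule of the Optimal Test}\label{sec:main}

\subsection{Location up to a Bounded Error}

\begin{theorem}\label{thm:main}
Assume Condition C and fix $\bar s\in(1,s_\infty)$. There is a constant $C$, depending only on the pool and $\bar s$, such that the following hold for all $c\in(0,1)$ and $m\ge1$ with $s_m\le\bar s$.
\begin{enumerate}
\item[(i)] $|a_m-\alpha_m|\le C$.
\item[(ii)] If $s_m<\infty$ and $0\le x<a_m$, then every optimal design started at $(x,m)$ satisfies
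\[
\E_0\Big[\exp\Big\{\frac12\sum_{i=1}^N g_{\delta_i}(s_m)\Big\}\,\Big|\,D=0\Big]\le e^{s_m(a_m-x+C)}.
\]
\end{enumerate}
If the responses take finitely many values, the restriction $s_m\le\bar s$ can be dropped and $C$ depends only on the pool. In particular, for every two-coin pool, (i) holds for all $c$ and $m$.
\end{theorem}

Part (ii) concerns a test that has come close to wrongly accepting $H_1$ and then recovers. If $s_m$ and $a_m-x$ are bounded, the number of responses it takes from workers with $g_\delta(s_m)$ bounded away from zero has a geometric tail, however long the recovery lasts.

As an example, take two workers with $(\tau_{00},\tau_{11})=(0.8,0.8)$ and $(0.3,0.98)$. Their Kullback--Leibler numbers under $H_0$ are about $0.83$ and $0.58$, and they tie at order $s_0\approx1.42$. The upper boundary has five pieces. In the table the breakpoints are rounded, and the two curved entries apply away from the ends of their ranges.
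\begin{center}
\begin{tabular}{llll}
\hline
$L/m$ & $s_m$ & $a_m$ up to $O(1)$ & best worker at order $s_m$\\
\hline
below $0.83$ & $1$ & $L$ & --\\
$0.83$ to $1.25$ & in $(1,s_0)$ & $u_m-(\log m)/(2s_m)$ & first\\
$1.25$ to $1.71$ & $s_0$ & $\{L+m\Lambda(s_0)\}/s_0$ & both\\
$1.71$ to $3.91$ & in $(s_0,\infty)$ & $u_m-(\log m)/(2s_m)$ & second\\
above $3.91$ & $\infty$ & $m\log15$ & --\\
\hline
\end{tabular}
\end{center}

\begin{remark}\label{rem:fixed}
The logarithm is absent at a corner $s_0>1$ because selection is adaptive. The tied workers move the log-likelihood ratio at different speeds along a recovery, so the test can switch between them and steer to the decision threshold. If the sequence of remaining workers must be fixed in advance, then for $s_m=s_0$ continuing is already unprofitable at $x\ge u_m-(\log m)/(2s_0)+C$. Adaptive selection therefore widens the continuation region by an unbounded amount.
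\end{remark}

\subsection{Continuous Responses}

Two functions of the order give the constant term. Neither depends on $c$, $T$ or the prior. Let $Z_n=e^{sS_n-n\Lambda(s)}$, which is a $\P_1$-supermartingale under every rule. Define
\[
\ell_n(s)=\sup_{J,\;N\ge1}\frac{\E_1[Z_n;\,N>n]}{\E_1(N\wedge n)},\qquad \ell(s)=\lim_{n\to\infty}\ell_n(s).
\]
The limit exists because $\ell_n$ is non-increasing in $n$. Next let
\begin{equation}\label{eq:H}
H_m(x)=\max_J\E_1(e^{S_m-x}-1)^+,\qquad w_m(x)=e^{sx-m\Lambda(s)}H_m(x),
\end{equation}
and put
\[
\beta(s)=\lim_{j\to\infty}\int w_j(x)\,dx\quad(s\notin\K),\qquad
\beta(s)=\lim_{j\to\infty}\sup_x w_j(x)\quad(s\in\K).
\]
The proof shows that these limits are monotone, and that $\ell(s)$ and $\beta(s)$ are positive and finite.

\begin{theorem}\label{thm:exact}
Assume Condition C, and assume that the log-likelihood ratio of each experiment has a nonzero absolutely continuous component. Let $1\le s<s_\infty$ and $0<v\in\partial\Lambda(s)$. Let $m\to\infty$, with $c$ and $x$ depending on $m$.
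\begin{enumerate}
\item[(i)] Suppose that $u_m/m\to v$. If $s\notin\K$, then
\[
a_m=u_m-\frac{\log\{2\pi m\Lambda''(s)\}}{2s_m}+\frac{\log\{\ell(s)\beta(s)\}}{s}+o(1).
\]
If $s\in\K$ and $v$ is interior to $\partial\Lambda(s)$, the same formula holds without the second term.
\item[(ii)] Suppose that $x/m\to v$ and $a_m-x\to\infty$. Then, for all large $m$, every optimal experiment at $(x,m)$ maximizes $\Lambda_\delta(s)$.
\item[(iii)] If $M=1$, then $\ell(s)=\exp\{-\sum_{n\ge1}n^{-1}\E_1\min(1,Z_n)\}$. Also $\beta(1)=1$, and $\beta(s)=1/\{s(s-1)\}$ for $s>1$.
\end{enumerate}
\end{theorem}

Part (ii) is informative when $v>\gamma$, that is, when the remaining responses are too few to overturn the current evidence at the typical speed. At $s=1$, part (iii) gives the threshold of Lorden (1977).

As an illustration, consider testing $N(0,1)$ against $N(\mu,1)$ with $\mu>0$. If $\sqrt{2L/(m\mu^2)}$ converges to a finite limit above $1$, it eventually equals $s_m$, and
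\[
a_m=\mu\sqrt{2mL}-\frac{m\mu^2}{2}-\frac1{s_m}\Big[\log\{s_m(s_m-1)\mu\sqrt{2\pi m}\}+2\sum_{n\ge1}\frac{\Phi(-s_m\mu\sqrt n/2)}{n}\Big]+o(1),
\]
where $\Phi$ is the standard normal distribution function.

\subsection{Arbitrary Pools}

The leading term requires neither Condition C nor any moment assumption.

\begin{proposition}\label{prop:general}
For every pool, $a_m\le u_m$ for all $c$ and $m$. If $c\to0$ and $m/L\to\tau\in(0,\infty)$, then
\[
\frac{a_m}{L}\to u(\tau):=\inf_{s\ge1}\frac{1+\tau\Lambda(s)}{s}.
\]
\end{proposition}

\section{Discussions}\label{sec:disc}

We have replaced the bracket \eqref{eq:old} by a formula with bounded error, and with vanishing error for continuous responses. Three questions remain open. First, we have not identified the bounded term for two-coin workers, where lattice effects may make it oscillate. Second, Condition C excludes tangential ties. The work of Armstrong and Zeitouni (2016) on controlled martingales suggests that such ties change the coefficient of $\log m$, but we have not proved this. Third, our results on selection do not cover states that are far from the deadline relative to the evidence.

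\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Armstrong, S. N. and Zeitouni, O. (2016). Local asymptotics for controlled martingales. \emph{Ann. Appl. Probab.} 26.

Arrow, K. J., Blackwell, D. and Girshick, M. A. (1949). Bayes and minimax solutions of sequential decision problems. \emph{Econometrica} 17.

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31.

Cerf, R. and Petit, P. (2011). A short proof of Cram\'er's theorem in $\mathbb R$. \emph{Amer. Math. Monthly} 118.

Chernoff, H. (1959). Sequential design of experiments. \emph{Ann. Math. Statist.} 30.

Clerico, E., Wegel, T., Azangulov, I. and Rebeschini, P. (2026). Time-sensitive anytime-valid testing. arXiv:2605.06521.

Dong, J., Durfee, D. and Rogers, R. (2020). Optimal differential privacy composition for exponential mechanisms. \emph{Proc. ICML}.

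Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

Hayashi, M. (2009). Discrimination of two channels by adaptive methods and its application to quantum system. \emph{IEEE Trans. Inform. Theory} 55. arXiv:0804.0686.

Keener, R. (1984). Second order efficiency in the sequential design of experiments. \emph{Ann. Statist.} 12.

Li, G., Liang, J., Liu, M., Lei, Y., Jasin, S., Yang, F. and Baxi, P. (2026). Sequential sampling for binary classification: two LLMs are (almost) all you need. arXiv:2604.01086.

Li, X., Chen, Y., Chen, X., Liu, J. and Ying, Z. (2017). Optimal stopping and worker selection in crowdsourcing: an adaptive sequential probability ratio test framework. arXiv:1708.08374.

Lorden, G. (1967). Integrated risk of asymptotically Bayes sequential tests. \emph{Ann. Math. Statist.} 38.

Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values. \emph{Ann. Statist.} 5.

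Mineka, J. (1973). A criterion for tail events for sums of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 25.

Naghshvar, M. and Javidi, T. (2013). Active sequential hypothesis testing. \emph{Ann. Statist.} 41.

Schwarz, G. (1962). Asymptotic shapes of Bayes sequential testing regions. \emph{Ann. Math. Statist.} 33.

Stone, C. (1967). On local and ratio limit theorems. \emph{Proc. Fifth Berkeley Symp.}, Vol.~II, Part~2.

Wagner, A. B., Shende, N. V. and Altu\u g, Y. (2020). A new method for employing feedback to improve coding performance. \emph{IEEE Trans. Inform. Theory} 66.
\par}

\clearpage
\appendix
\begin{center}{\Large\bf Supplement}\end{center}

Section~\ref{sec:proofs} proves the results of Section~\ref{sec:main}, and Section~\ref{sec:lemmas} proves the lemmas used there. The letters $C$ and $\eps$ denote positive constants that may change from line to line. They depend only on the pool, on $\bar s$, and on any subscript shown.

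\section{Proofs of Technical Results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:general}}

Apart from costs already paid, the conditional risk of a design started at $(x,m)$ is
\[
\frac1{1+e^x}-\frac{e^x}{1+e^x}\Big\{e^{-x}\P_0(D=0)-\P_1(D=0)-c\,\E_1N-ce^{-x}\E_0N\Big\}.
\]
Call the expression in braces the \emph{gain}. An optimal decision has $D=0$ only if $S_N\ge x$, and its gain is
\[
\E_1(e^{S_N-x}-1)^+-c\,\E_1N-ce^{-x}\E_0N .
\]
Let $G_m(x)$ be the largest gain over $0\le N\le m$, and $\Gamma_m(x)$ the largest over $1\le N\le m$. By backward induction the maxima are attained, and
\begin{equation}\label{eq:bellman}
\Gamma_m(x)=\max_\delta\E_{1,\delta}\,G_{m-1}(x-Y)-c(1+e^{-x}).
\end{equation}
The function $e^x\Gamma_m(x)$ is continuous and strictly decreasing, and $a_m=\inf\{x\ge0:\Gamma_m(x)\le0\}$.

The process $e^{S_n}$ is a $\P_1$-martingale. Hence the function $H_m$ in \eqref{eq:H} is non-decreasing in $m$, and $0\le G_m\le H_m$. For $z\ge0$ and $s\ge1$ we also have
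\begin{equation}\label{eq:basic}
H_m(x+z)\le e^{-z}H_m(x),\qquad H_m(x)\le e^{m\Lambda(s)-sx}.
\end{equation}
The second bound follows from $(e^y-1)^+\le e^{sy}$.

\begin{lemma}\label{lem:reduce}
For every $\eta\in(0,1)$ there is $C_\eta$ such that, for all $c$, $m\ge1$ and $x\ge0$,
\[
(1-\eta)H_m(x)-C_\eta c\le\Gamma_m(x)\le H_m(x)-c .
\]
\end{lemma}

Together with \eqref{eq:basic}, the lemma gives, for real $x$ and $0<\kappa\le1$,
\begin{equation}\label{eq:invert}
H_m(x)\le c\ \Rightarrow\ a_m\le x^+,\qquad
H_m(x)\ge\kappa c\ \Rightarrow\ a_m\ge x-C-\log(1/\kappa).
\end{equation}
The first implication and \eqref{eq:basic} prove $a_m\le u_m$. Also $u_m/L=u(m/L)\to u(\tau)$, since $u$ is concave.

For the lower bound, fix $0<v<u(\tau)/\tau$ and put $\eta=u(\tau)/\tau-v$. Then $sv-\Lambda(s)\le1/\tau-\eta$ for all $s\ge1$. Choose $n$ with $n^{-1}\log M<\eta/2$. Collect $k=\lfloor m/n\rfloor$ blocks of $n$ responses, using one independently and uniformly chosen experiment for each block. The block sums are i.i.d., and
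\[
\log\E_0e^{tS_n}\ge n\Lambda(1+t)-\log M\qquad(t\ge0).
\]
Cram\'er's theorem states that, for any i.i.d.\ real variables $\xi_i$,
\[
k^{-1}\log\P(\xi_1+\dots+\xi_k\ge ky)\to\inf_{t\ge0}\{\log\E e^{t\xi_1}-ty\}
\]
(Cerf and Petit, 2011). Randomized rules do not increase the maximum in \eqref{eq:H}, so
\[
H_m(knv-1)\ge e^{-knv}\,\P_0(S_{kn}\ge knv)\ge\exp\{m(-1/\tau+\eta/2+o(1))\}.
\]
The right side eventually exceeds $c$. By \eqref{eq:invert}, $\liminf a_m/m\ge v$. Letting $v\uparrow u(\tau)/\tau$ finishes the proof.

\subsection{Proof of Theorem~\ref{thm:main}}

Say that we are in the \emph{finite case} if the responses take finitely many values. Then $|Y|\le b$ for some $b$. The set $\K$ is finite, because a nonzero exponential sum has finitely many real zeros. In this case we take $\bar s=1+\max\K$. An order $s$ is \emph{admissible} if $1\le s\le\bar s$, or if $1\le s<\infty$ in the finite case.

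For an admissible $s$, let $\tP$ be the law under which experiment $\delta$ has the tilted density $f_{0,\delta}^sf_{1,\delta}^{1-s}e^{-\Lambda_\delta(s)}$. A subscript $\delta$ means that only that experiment is used, and $*$ denotes a maximizer of $\Lambda_\delta(s)$. The tilted mean and variance of $Y$ are $\Lambda_\delta'(s)$ and $\Lambda_\delta''(s)$. A change of measure gives
\begin{equation}\label{eq:w}
w_m(x)=\max_J\tE\big[e^{-\sum_{i\le m}g_{\delta_i}(s)}w_0(x-S_m)\big]
=\max_\delta e^{-g_\delta(s)}\,\tE_\delta\,w_{m-1}(x-Y).
\end{equation}
Here $w_0(x)\le e^{-(s-1)|x|}$ for all $x$, and $w_0(-y)\ge\frac12e^{-(s-1)y}$ for $y\ge1$.

There are constants $\lambda_0>0$ and $V$ such that, for all admissible $s$ and all $\delta$,
\begin{equation}\label{eq:moments}
\tE_\delta[(1+Y^2)e^{\lambda_0|Y|}]\le V,\qquad
\tE_\delta|Y-\Lambda'_\delta(s)|^3\le C\Lambda_\delta''(s),\qquad
\Lambda_\delta''(s)\ge e^{-Cs}.
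\end{equation}
For $s\le\bar s$ this follows from compactness. In the finite case it holds because $|Y|\le b$ and each atom has tilted mass at least $\eps e^{-2bs}$.

Consider a fixed sequence of experiments, and let $B^2$ be the $\tP$-variance of $S_n$. By \eqref{eq:moments} and the Berry--Esseen theorem (Feller, 1971, XVI.5), the probability that $S_n$ lies in a given interval is within $C/B$ of its normal approximation. This has two consequences.
\begin{enumerate}
\item[(W1)] Every interval of length one has probability at most $C/B$.
\item[(W2)] For every $R$, an interval of length $r\ge C_R$ lying within $RB$ of the mean has probability at least $\eps_R\,r/B$.
\end{enumerate}

The next three lemmas determine the order of $w_m$.

\begin{lemma}\label{lem:upper}
For each admissible $s$ there is $\lambda\in[0,s-1]$ such that the functions $U_j(x)=\tE_*\sech\{\lambda(x-S_j)\}$ satisfy, for all $j\ge1$, $x$ and $\delta$,
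\[
e^{-g_\delta(s)/2}\,\tE_\delta U_{j-1}(x-Y)\le U_j(x),\qquad w_j(x)\le U_j(x)\le e^{Cs}/\rho_j(s).
\]
\end{lemma}

\begin{lemma}\label{lem:steer}
Let $s\le\bar s$ and $\mu>0$. Let experiments $+$ and $-$ have tilted means $v_+$ and $v_-$, and let $v_-+\mu\le v\le v_+-\mu$. Select $+$ when $S_n<nv$ and $-$ otherwise. Then $\tP(|S_n-nv|>R)\le C_\mu e^{-\eps_\mu R}$ for all $n$ and $R\ge0$.
\end{lemma}

\begin{lemma}\label{lem:lower}
There are $m_0$ and $\eps$ such that $w_m(x)\ge\eps/\rho_m(s)$ whenever $m\ge m_0$, $1\le s\le\bar s$, $v\in\partial\Lambda(s)$ and $|x-mv|\le\sqrt m$.
\end{lemma}

Now put $s=s_m$ and $\rho=\rho_m(s)$. By \eqref{eq:u},
\begin{equation}\label{eq:saddle}
e^{m\Lambda(t)-tu_m}\ge c\ \text{ for all }t\ge1,\quad\text{with equality at }t=s\text{ if }s<\infty .
\end{equation}
Thus a finite $s$ minimizes $m\Lambda(t)-tu_m$ over $t\ge1$, and $u_m/m\in\partial\Lambda(s)$. It follows that $0\le a_m\le u_m\le Cm$, so we may assume that $m$ is large. It also follows that $u_m\ge\gamma m$ when $s>1$, and hence that $\alpha_m\ge-C$.

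\paragraph{Upper bound in (i).} If $s=\infty$, use $a_m\le u_m$. Otherwise Lemma~\ref{lem:upper} and \eqref{eq:saddle} give
\begin{equation}\label{eq:up}
H_m(x)\le e^{m\Lambda(s)-sx}U_m(x)\le c\,e^{s(\alpha_m+C-x)}.
\end{equation}
By \eqref{eq:invert}, $a_m\le\alpha_m+C$.

\paragraph{Lower bound in (i) for $s\le\bar s$.} We have $|\alpha_m-u_m|\le\log(1+\sqrt m)\le\sqrt m$. Lemma~\ref{lem:lower} gives $H_m(\alpha_m)=c\rho\,w_m(\alpha_m)\ge\eps c$, and \eqref{eq:invert} applies.

\paragraph{Lower bound in (i) for $s>\bar s$ in the finite case.} One experiment attains $\Lambda$ on all of $[\bar s,\infty)$, and we use only that experiment. By \eqref{eq:invert} and the bound $H_m(y-1)\ge\P_1(S_m\ge y)$, it suffices to prove
\begin{equation}\label{eq:goal}
\P_1(S_m\ge\alpha_m-C)\ge\eps c .
\end{equation}
Let $B(t)=\{m\Lambda''(t)\}^{1/2}$, and let $r$ be the length required in (W2) for $R=1$. Choose $B_0\ge1$ such that $r+\log B\le B$ for all $B\ge B_0$.

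Suppose first that $s<\infty$ and $B(s)\ge B_0$. Put $y=u_m-s^{-1}\log B(s)$. Since $B(s)\le b\sqrt m$ and $\rho=1+\sqrt m$, we have $y\ge\alpha_m-C$. By (W2) and \eqref{eq:saddle},
\[
\P_1(y-r\le S_m\le y)\ge e^{m\Lambda(s)-sy}\,\eps/B(s)=\eps c .
\]

Suppose next that $s=\infty$ or $B(s)<B_0$. For large $m$ we have $B(\bar s)>B_0$, while $B(t)\to0$ as $t\to\infty$. So $B(t)=B_0$ for some $t\in(\bar s,s)$.

Let $z$ be the largest value of $Y$, and let $p$ be the probability of $Y\ne z$ under the tilt of order $t$. Then $z-\Lambda'(t)\le2bp$ and $\Lambda''(t)\ge\eps p(1-p)$, and $1-p\ge\P_1(Y=z)$. Hence $z-\Lambda'(t)\le C\Lambda''(t)$. With $y=m\Lambda'(t)$, this gives
\[
y\le u_m\le mz\le y+CB_0^2 .
\]
In particular $y\ge\alpha_m-C$. By (W2) at order $t$ and \eqref{eq:saddle},
\[
\P_1(y-r\le S_m\le y)\ge e^{m\Lambda(t)-tu_m}\,\eps/B_0\ge\eps c/B_0 .
\]
This proves \eqref{eq:goal} and part (i).

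\paragraph{Part (ii).} By Lemma~\ref{lem:upper}, the process
\[
Q_n=\exp\Big\{s(S_n-x)+(m-n)\Lambda(s)+\frac12\sum_{i\le n}g_{\delta_i}(s)\Big\}\,U_{m-n}(x-S_n)
\]
is a $\P_1$-supermartingale under every rule. Since $\lambda\le s-1$, for $y\ge0$ we have
\[
e^{sy+j\Lambda(s)}U_j(-y)=\E_{1,*}\big[e^{s(y+S_j)}\sech\{\lambda(y+S_j)\}\big]\ge e^y\,\P_{0,*}(S_j\ge0)\ge\eps e^y .
\]
The last step holds because $\P_{0,*}(S_j\ge0)$ is positive and tends to one. On $\{D=0\}$ we have $S_N\ge x$, so optional stopping and \eqref{eq:up} give
\[
\eps e^{-x}\,\E_0\big[e^{\frac12\sum_{i\le N}g_{\delta_i}(s)};\,D=0\big]\le\E_1Q_N\le Q_0\le c\,e^{s(\alpha_m+C-x)}.
\]
For $0\le x<a_m$ an optimal design has $N\ge1$ and positive gain, so $e^{-x}\P_0(D=0)\ge c$. Dividing and using (i) proves (ii).

\paragraph{Remark~\ref{rem:fixed}.} For a fixed sequence of experiments, (W1) and the bound $w_0(x)\le e^{-(s_0-1)|x|}$ give
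\[
\E_1(e^{S_m-x}-1)^+\le Cm^{-1/2}e^{m\Lambda(s_0)-s_0x}.
\]
This is below $c$ in the stated range, so no stopping time $N\ge1$ has positive gain.

\subsection{Proof of Theorem~\ref{thm:exact}}

Fix $s<\bar s<t'<s_\infty$. The absolutely continuous component makes $w_m$ locally flat.

\begin{lemma}\label{lem:flat}
For fixed $R$ and $n\ge0$, we have $\rho_m(t)\,|w_{m-n}(x')-w_m(x)|\to0$ as $m\to\infty$. The convergence is uniform over $|x-x'|\le R$ and over the order $t\in[1,\bar s]$ used to define $w$.
\end{lemma}

Suppose that $t_m\to s$, $v_m\in\partial\Lambda(t_m)$ and $|x-mv_m|\le\sqrt m$. At order $t_m$,
\[
\frac{H_{m-n}(x-y)}{H_m(x)}=e^{t_my-n\Lambda(t_m)}\,\frac{w_{m-n}(x-y)}{w_m(x)} .
\]
By Lemmas~\ref{lem:upper}, \ref{lem:lower} and \ref{lem:flat}, the last ratio is bounded and tends to one locally uniformly in $y$. The bound $\E_1e^{t'S_n}\le e^{n\Lambda(t')}$ supplies uniform integrability. So, for fixed $n$,
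\begin{equation}\label{eq:ratio}
\sup_J\E_1\Big|\frac{H_{m-n}(x-S_n)}{H_m(x)}-Z_n\Big|\to0 .
\end{equation}
If also $x\to\infty$, it follows that
\begin{equation}\label{eq:tail}
\sup_J\E_1[H_{m-n}(x-S_n);\,S_n>x]=o(H_m(x)).
\end{equation}

\paragraph{Part (i), the factor $\ell$.} By \eqref{eq:saddle} and strict convexity, $s_m\to s$. Theorem~\ref{thm:main} gives $a_m=u_m+O(\log m)\to\infty$. So \eqref{eq:ratio} and \eqref{eq:tail} hold at $x=a_m$, and $\Gamma_m(a_m)=0$. By Lemma~\ref{lem:reduce}, $H_m(a_m)/c$ stays in $[1,C]$. Pass to a subsequence along which it converges, say to $A$. We show that $A\ell(s)=1$.

Fix $n$. For a design attaining $\Gamma_m(a_m)$,
\[
0\le H_n(a_m)+\E_1[H_{m-n}(a_m-S_n);\,N>n]-c\,\E_1(N\wedge n).
\]
The first term is $o(c)$, because it is at most $e^{n\Lambda(t')-t'a_m}$ while $c\ge e^{-\bar su_m}$. By \eqref{eq:ratio},
\[
0\le\{A\ell_n(s)-1\}\,\E_1(N\wedge n)+o(1).
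\]
Hence $A\ell_n(s)\ge1$ for every $n$. So $A\ell(s)\ge1$, and in particular $\ell(s)>0$.

For the converse, fix $\eta\in(0,1)$ and $n$. Choose a design with $\E_1[Z_n;N>n]\ge(1-\eta)\ell(s)\E_1(N\wedge n)$. Follow it up to time $n$, and proceed optimally if it has not stopped. This gives
\[
0=\Gamma_m(a_m)\ge\E_1[G_{m-n}(a_m-S_n);\,N>n]-c\,\E_1(N\wedge n)-cne^{-a_m}.
\]
Apply Lemma~\ref{lem:reduce} on $\{S_n\le a_m\}$, and then \eqref{eq:ratio} and \eqref{eq:tail}. Since $\P_1(N>n)\le\E_1(N\wedge n)/n$, we obtain
\[
(1-\eta)^2A\ell(s)-C_\eta/n-1\le0 .
\]
Letting $n\to\infty$ and then $\eta\to0$ yields $A\ell(s)\le1$.

Thus $H_m(a_m)/c\to1/\ell(s)$. By \eqref{eq:saddle}, with $w_m$ taken at order $s_m$,
\begin{equation}\label{eq:am}
a_m=u_m+s_m^{-1}\log\{\ell(s)\,w_m(a_m)\}+o(1).
\end{equation}
It remains to find the asymptotics of $w_m(a_m)$.

\paragraph{Part (i) for $s\notin\K$.} Choose $\lambda\in(0,s-1)$ so small that
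\[
e^{-g_\delta}\,\tE_\delta e^{\lambda|Y|}\le\tE_*e^{-\lambda|Y|}\qquad(\delta\ne*)
\]
at all orders near $s$, and $\lambda\le\lambda_0$. Call a positive function $W$ \emph{slow} if $\log W$ is $\lambda$-Lipschitz. When the recursion \eqref{eq:w} is applied to a slow function, $*$ attains the maximum and the result is again slow. Let $\bar w_j(x)=\sup_yw_j(y)e^{-\lambda|x-y|}$ be the least slow majorant of $w_j$. Then
\begin{equation}\label{eq:sandwich}
\tE_*w_j(x-S_{m-j})\le w_m(x)\le\tE_*\bar w_j(x-S_{m-j}),\qquad
\bar w_j(x)\le\Psi_j(x):=\tE_*e^{-\lambda|x-S_j|}.
\end{equation}

At order $s$, these bounds show that $\int w_j$ is non-decreasing and at most $2/\lambda$. So $\beta(s)$ is positive and finite. Lemmas~\ref{lem:upper} and \ref{lem:flat} give $\sup_x(\bar w_j-w_j)=o(j^{-1/2})$. By Chebyshev's inequality, the integral of $\Psi_j$ over $|x-j\Lambda'(s)|>R\sqrt j$ is $O(R^{-2})$ uniformly in $j\ge1$. Therefore $\int\bar w_j\to\beta(s)$ as well.

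We use the local limit theorem of Stone (1967). For a non-lattice law and fixed $h>0$, under the tilt of order $t$,
\[
\sqrt{2\pi n\Lambda_*''(t)}\;\tP_*\big(S_n-n\Lambda_*'(t)\in[y,y+h]\big)=h\,e^{-y^2/\{2n\Lambda_*''(t)\}}+o(1),
\]
uniformly in $y$ and in $t$ in compact subsets of $(0,s_\infty)$.

For fixed $j$, the functions $w_j$ and $\bar w_j$ are jointly continuous in $x$ and the order. At orders near $s$ they are bounded by a multiple of $e^{-\lambda|x|}$. Also $a_m=m\Lambda'(s_m)+O(\log m)$. So at $x=a_m$ and order $s_m$, the two bounds on $w_m$ in \eqref{eq:sandwich}, multiplied by $\sqrt{2\pi m\Lambda''(s)}$, converge to $\int w_j$ and $\int\bar w_j$ at order $s$. Letting $j\to\infty$ gives
\[
\sqrt{2\pi m\Lambda''(s)}\;w_m(a_m)\to\beta(s),
\]
and \eqref{eq:am} gives the expansion.

\paragraph{Part (i) for $s\in\K$.} Since $v$ is interior to $\partial\Lambda(s)$, we have $s_m=s$ for large $m$. If $s=1$, then $w_m(x)=\max_J\E_0(1-e^{x-S_m})^+$. So $\beta(1)=1$, and $w_m(a_m)\to1$ by the law of large numbers, because $v<\gamma$.

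Let $s>1$. By \eqref{eq:w}, $\sup_xw_j(x)$ is non-increasing in $j$. Its limit $\beta(s)$ is positive by Lemma~\ref{lem:lower}, and $\limsup w_m(a_m)\le\beta(s)$.

Given $\eta\in(0,\beta(s))$ and $R$, Lemma~\ref{lem:flat} provides $j$ and $y$ with $w_j\ge\beta(s)-\eta$ on $[y-R,y+R]$. Apply Lemma~\ref{lem:steer} for $m-j$ steps, with the two tied experiments of extreme slopes and the target speed $(a_m-y)/(m-j)\to v$. Both experiments have $g_\delta(s)=0$. Hence, for some $\mu$ depending only on $v$ and the pool,
\[
\liminf w_m(a_m)\ge\{\beta(s)-\eta\}(1-C_\mu e^{-\eps_\mu R}).
\]
So $w_m(a_m)\to\beta(s)$, and \eqref{eq:am} completes the proof of (i).

\paragraph{Part (ii).} Choose $t_m$ with $x/m\in\partial\Lambda(t_m)$. Then $t_m\to s$, so \eqref{eq:ratio} and \eqref{eq:tail} hold. By \eqref{eq:basic} and Lemma~\ref{lem:reduce},
\[
H_m(x)\ge e^{a_m-x}H_m(a_m)\ge e^{a_m-x}c,
\]
so $c=o(H_m(x))$. Lemma~\ref{lem:reduce}, together with \eqref{eq:ratio} and \eqref{eq:tail} for $n=1$, now gives
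\[
\frac{\E_{1,\delta}\,G_{m-1}(x-Y)}{H_m(x)}\to\E_{1,\delta}Z_1=e^{-g_\delta(s)} .
\]
For large $m$, only experiments with $g_\delta(s)=0$ can attain the maximum in \eqref{eq:bellman}.

\paragraph{Part (iii).} If $M=1$ and $s>1$, then $\int w_j=\int w_0=1/\{s(s-1)\}$. The value $\beta(1)=1$ was found above.

Computing $\ell=\ell(s)$ amounts to solving the one-sided problem of Lorden (1977). We include the argument. Let $\nu=\inf\{n\ge1:Z_n\le1\}$. Taking $N=\nu$ shows that $\ell\ge\tP(\nu=\infty)/\E_1\nu$. For the converse, define
\[
F_n(z)=\sup_{N\ge0}\{z\,\E_1[Z_n;N>n]-\E_1(N\wedge n)\}\qquad(z\ge0).
\]
Then $F_n(z)=\{\E_1F_{n-1}(zZ_1)-1\}^+$, and $\E_1F_{n-1}(Z_1/\ell_n)=1$ by the definition of $\ell_n$. The functions $F_n$ are non-decreasing and $1$-Lipschitz, and they decrease to a limit $F$ with $F(z)\le z$. Passing to the limit gives $\E_1F(Z_1/\ell)=1$. Hence $F(z)=0$ for $z\le1/\ell$, and $F(z)=\E_1F(zZ_1)-1$ for $z>1/\ell$. By induction on $n$,
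\[
\E_1(\nu\wedge n)=\E_1[F(Z_n/\ell);\,\nu>n]\le\tP(\nu>n)/\ell .
\]
Thus $\ell=\tP(\nu=\infty)/\E_1\nu$. The ladder epoch identities (Feller, 1971, XII.7) give
\[
\E_1\nu=\exp\sum_{n\ge1}\frac{\P_1(Z_n>1)}{n},\qquad
\tP(\nu=\infty)=\exp\Big\{-\sum_{n\ge1}\frac{\tP(Z_n\le1)}{n}\Big\}.
\]
Finally, $\P_1(Z_n>1)+\tP(Z_n\le1)=\E_1\min(1,Z_n)$.

\section{Proof of Supporting Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:reduce}}

The upper bound follows from $N\ge1$ and optional stopping. For the lower bound, take a rule attaining $H_m(x)$ and fix $z>0$. Let $N$ be the first time that $S_n\notin(-z,x+z)$, or $m$ if that is earlier.

Given the first $N$ responses, the $\P_1$-expectation of $(e^{S_m-x}-1)^+$ is at most $H_{m-N}(x-S_N)$. If $S_N\le-z$, this is at most $e^{-z}H_m(x)$. If $S_N\ge x+z$, it is at most $e^{S_N-x}\le(e^{S_N-x}-1)/(1-e^{-z})$. Otherwise $N=m$, and it equals $(e^{S_N-x}-1)^+$. Taking expectations and rearranging gives
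\[
\E_1(e^{S_N-x}-1)^+\ge(1-e^{-z})^2H_m(x).
\]

It remains to bound the cost. Every experiment has $\E_1Y<0<\E_0Y$, possibly with infinite values. By monotone convergence there are $q,\mu>0$ with $\E_1\max(Y,-q)\le-\mu$ and $\E_0\min(Y,q)\ge\mu$ for all experiments. Since $-z<S_{N-1}<x+z$,
\[
\sum_{i\le N}\max(Y_i,-q)\ge-z-q,\qquad \sum_{i\le N}\min(Y_i,q)\le x+z+q .
\]
Optional stopping gives $\mu\E_1N\le z+q$ and $\mu\E_0N\le x+z+q$. Therefore $\E_1N+e^{-x}\E_0N\le(2z+2q+1)/\mu$. Choose $z$ with $(1-e^{-z})^2=1-\eta$.

\subsection{Proof of Lemma~\ref{lem:upper}}

For $s\in\K$ take $\lambda=0$, so that $U_j\equiv1$. The claims then follow from \eqref{eq:w}. Now let $s\notin\K$, so that $*$ is unique, and write $d=d(s)$. We first show that
\begin{equation}\label{eq:gap}
d\,|g_\delta'(s)|+d^2\le e^{Cs}g_\delta(s)\qquad(\delta\ne*).
\end{equation}
On each component of $(1,s_\infty)\setminus\K$, the function $g_\delta$ is positive. It extends analytically across any endpoint that lies in $\K$. By Condition C, there are three possibilities at such an endpoint.
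\begin{itemize}
\item $g_\delta$ is positive there.
\item It has a simple zero. Then $g_\delta\ge\eps d$ and $|g'_\delta|\le C$ nearby.
\item It has a double zero. Then $g_\delta\ge\eps d^2$ and $|g_\delta'|\le Cd$ nearby.
\end{itemize}
Only finitely many components meet $[1,\bar s]$, so \eqref{eq:gap} holds for $s\le\bar s$.

In the finite case, let $s\ge\bar s$. The difference $e^{\Lambda_*}-e^{\Lambda_\delta}$ is a finite exponential sum with exponents in $[-b,b]$, and it is positive on $[\bar s,\infty)$. It is therefore at least $\eps e^{-bs}$ there. Hence $g_\delta\ge1-e^{-g_\delta}\ge\eps e^{-2bs}$, while $|g_\delta'|\le2b$. This proves \eqref{eq:gap}.

Set $\lambda=de^{-C_1s}$. By \eqref{eq:gap}, a large constant $C_1$ ensures that $\lambda\le\min(\lambda_0,1,s-1)$ and
\[
V\lambda|g_\delta'(s)|+V^2\lambda^2\le g_\delta(s)/2\qquad(\delta\ne*).
\]
The function $W(x)=\sech(\lambda x)$ satisfies $|W'|\le\lambda W$ and $|W''|\le\lambda^2W$. So does every average of its translates, in particular $W=U_{j-1}$. Taylor's theorem and \eqref{eq:moments} give, for every $\delta$,
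\[
\big|\tE_\delta W(x-Y)-W(x)+\Lambda_\delta'(s)W'(x)\big|\le\tfrac12V\lambda^2W(x).
\]
By Jensen's inequality, $\tE_*W(x-Y)\ge W(x)\,\tE_*e^{-\lambda|Y|}\ge W(x)/V$. Subtracting the expansions for $\delta\ne*$ and for $*$, we obtain
\[
\tE_\delta W(x-Y)\le\{1+V\lambda|g_\delta'(s)|+V^2\lambda^2\}\,\tE_*W(x-Y)\le e^{g_\delta(s)/2}U_j(x).
\]
This is the first claim, which is an equality for $\delta=*$.

Since $w_0(x)\le e^{-\lambda|x|}\le U_0(x)$, induction with \eqref{eq:w} gives $w_j\le U_j$. Finally $U_j\le1$, and summing (W1) over unit intervals gives
\[
U_j\le\frac{C}{\lambda\sqrt{j\Lambda_*''(s)}}\le\frac{e^{Cs}}{d\sqrt j}.
\]
Together these two bounds give $U_j\le e^{Cs}/\rho_j(s)$.

\subsection{Proof of Lemma~\ref{lem:steer}}

Put $W_n=S_n-nv$ and $\xi=W_{n+1}-W_n$. If $W_n\ge0$, then
\[
e^{\lambda|W_{n+1}|}\le e^{\lambda|W_n|}e^{\lambda\xi}+e^{-\lambda\xi},
\]
and $\xi$ has conditional mean at most $-\mu$. By \eqref{eq:moments}, for a small $\lambda>0$ depending on $\mu$, the conditional mean of $e^{\lambda\xi}$ is at most $1-\lambda\mu/2$ and that of $e^{-\lambda\xi}$ is at most $C$. The case $W_n<0$ is symmetric. Hence
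\[
\tE e^{\lambda|W_{n+1}|}\le(1-\lambda\mu/2)\,\tE e^{\lambda|W_n|}+C .
\]
So $\tE e^{\lambda|W_n|}$ is bounded in $n$, and Markov's inequality applies.

\subsection{Proof of Lemma~\ref{lem:lower}}

We exhibit a rule in \eqref{eq:w}. Write $d=d(s)$, $\rho=\rho_m(s)$ and $r=\lceil\sqrt m/\rho\rceil$. Then
\[
dr\le2,\qquad (d+m^{-1/2})^{-1}\le r\le2\sqrt m .
\]
Each interval used below lies within $C\sqrt m$ of the relevant mean, and each standard deviation is of order $\sqrt m$. So (W2) applies with a single $R$. We fix a small $d_0$ and then a large $m_0$. If $d<d_0$ and $m\ge m_0$, then $r$ exceeds any prescribed constant.

\emph{Case 1: $d\ge d_0$.} Use $*$ throughout. By (W2), the event $S_m\in[x+1,x+1+C_R]$ has probability at least $\eps/\sqrt m\ge\eps d_0/\rho$. On this event $w_0(x-S_m)\ge\eps$.

\emph{Case 2: $1\le s<1+d_0$.} Use the experiment that attains $\Lambda$ immediately to the right of $1$. If $s>1$, then $d=s-1$, and the event $S_m\in[x+1,x+1+r]$ has probability at least $\eps r/\sqrt m\ge\eps/\rho$. On this event $w_0(x-S_m)\ge\frac12e^{-3}$. If $s=1$, then $x\le\gamma m+\sqrt m$. The central limit theorem gives $\tP(S_m\ge x+1)\ge\eps$, and on this event $w_0(x-S_m)\ge\frac12$.

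\emph{Case 3: $d=|s-s_0|<d_0$ for a corner $s_0>1$.} Among the experiments that tie at $s_0$, let $+$ and $-$ have the largest and the smallest slope there. Condition C says that the tied experiments have distinct slopes. So, for small $d_0$, we have $\Lambda=\max(\Lambda_+,\Lambda_-)$ within $d_0$ of $s_0$, and $g_\pm(s)\le Cd$. The tilted means satisfy $v_+-v_-\ge4\mu$ for a constant $\mu>0$. Choose $R_1$ so that the bound in Lemma~\ref{lem:steer} is at most $\frac12$ at $R_1$. Put $x'=x+1+R_1$ and $\bar v=(v_++v_-)/2$.

For the first $m-r$ responses, use a fixed sequence of maximizers at $s$ whose total mean is within $C$ of $(m-r)v$. This is possible because $v\in\partial\Lambda(s)$. By (W2), with probability at least $\eps r/\sqrt m\ge\eps/\rho$,
\[
v':=\frac{x'-S_{m-r}}{r}\in[\bar v-\mu,\bar v+\mu]\subset[v_-+\mu,v_+-\mu].
\]
On this event, apply Lemma~\ref{lem:steer} with speed $v'$ to the last $r$ responses. With conditional probability at least $\frac12$ we get $S_m\in[x+1,x+1+2R_1]$, and then $w_0(x-S_m)\ge\eps$. Only the last $r$ responses contribute to $\sum_ig_{\delta_i}(s)$, so this sum is at most $Cdr\le2C$. By \eqref{eq:w}, $w_m(x)\ge\eps/\rho$.

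\subsection{Proof of Lemma~\ref{lem:flat}}

We use the coupling of Mineka (1973). At orders in $[1,\bar s]$, the tilted laws of $Y$ for a given experiment all dominate one fixed nonzero absolutely continuous measure. Translation is continuous in $L^1$. So there are $h_0,p>0$ with the following property: for $|h|\le h_0$, each tilted law dominates both some measure $\zeta$ of mass $p$ and the translate of $\zeta$ by $h$.

Give each of the pairs $(y,y+h)$ and $(y+h,y)$ the weight $\frac12\zeta(dy)$, and put the remaining mass on the diagonal. This couples two copies of the tilted law so that their difference is $h$ or $-h$ with probability $p/2$ each, and zero otherwise.

Let $k=\lceil R/h_0\rceil$ and $h=(x'-x)/k$. Start one walk at $x$ with an optimal rule for \eqref{eq:w}. Start a second at $x'$ and give it the same experiments. Couple their increments as above until they meet, and use equal increments afterwards. Until they meet, their distance in units of $h$ is a lazy simple random walk started at $k$. Its law does not depend on the rule or the order. So the probability $q_j$ that they have not met by time $j$ tends to zero.

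Both walks collect the same factors $e^{-g_\delta}$. Iterating \eqref{eq:w} for $j=\lfloor m/2\rfloor$ steps gives an equality for the first walk and an inequality for the second. By Lemma~\ref{lem:upper},
\[
w_m(x)-w_m(x')\le q_j\sup_yw_{m-j}(y)\le Cq_j/\rho_m(t).
\]
Exchanging $x$ and $x'$ proves the case $n=0$.

The tilted laws are tight. The case $n=0$ and Lemma~\ref{lem:upper} therefore give $\tE_\delta w_{m-1}(x-Y)=w_{m-1}(x)+o(1/\rho_m(t))$, uniformly in $x$, $\delta$ and $t$. Since $\min_\delta g_\delta=0$, \eqref{eq:w} yields $w_m(x)=w_{m-1}(x)+o(1/\rho_m(t))$. Applying this $n$ times completes the proof.

\end{document}
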